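# On the Consistency of Decentralized Estimation with Active Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the theorem of Tsiligkaridis, Sadler and Hero that agents who combine probabilistic bisection with linear averaging of beliefs all learn the target. Their argument treats each belief as a true posterior. Under that premise we give a three-paragraph proof, with almost sure convergence in place of convergence in probability. The premise does not follow from their numbered assumptions, and it cannot be removed: we construct a network that satisfies those assumptions and does not learn. We also prove consistency without the premise when the agents are sufficiently noisy.

## I. Introduction

Consider a network of agents searching for a target $X^*\in[0,1]$. In each round, every agent asks on which side of its current median the target lies, updates its belief with the noisy answer, and averages the result with its neighbors' beliefs. Tsiligkaridis, Sadler and Hero [1] introduced this algorithm. Their main theorem [1, Thm. 2] asserts that on a strongly connected network every belief concentrates at $X^*$, and its mean tends to $X^*$, in probability.

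The proof in [1] also uses a *posterior premise*: given the whole history, each query point is a median of the true conditional law of $X^*$. We establish the following.

- On every network, if the averaged belief converges at all, then all agents converge to the truth (Thm. 1). Under the premise, the main theorem of [1] follows at once (Cor. 1). This replaces the two propositions, five lemmas and separate consensus theorem of [1].
- For any admissible interaction matrix, the premise is unnecessary if all error probabilities are close enough to $1/2$ (Thm. 2).
- Without the premise, the theorem is false in general (Thm. 3).

Thus the short proof gives the full conclusion of [1] from the premise that [1] uses. It does not give the premise-free statement, and by Thm. 3 no proof can. Most of the length of this paper is due to the counterexample.

Sections II–IV give notation, prior work and the algorithm. Section V contains the convergence results, Section VI the counterexample, and Section VII our conclusions. Proofs are in the appendices; the short proof is Appendix A.

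## II. Notation

There are $M$ agents and a row-stochastic interaction matrix $\mathbf A=(a_{i,j})$. At time $t$, agent $i$ holds a positive density $p_{i,t}$ on $[0,1]$, with distribution function $F_{i,t}$, median $\hat X_{i,t}$ and mean $\check X_{i,t}$. It asks whether $X^*\le\hat X_{i,t}$ and receives $s_{i,t}=+1$ (yes) or $s_{i,t}=-1$ (no). Its error probability is $\epsilon_i$, and $\delta_i=1-2\epsilon_i$.

The answers before time $t$ generate $\mathcal F_t$. The target may be constant or random. We write $\mu(x)=\min\{x,1-x\}$ and $I(\cdot)$ for an indicator. A prime on a state variable denotes its next value.

## III. Prior Work

### A. 20 Questions & Stochastic Search

Probabilistic bisection is due to Horstein [3]. Waeber, Frazier and Henderson [4] analyze one agent with a random target. Frazier, Henderson and Waeber [5] treat a fixed target. They show that the median lies well to one side of it a positive fraction of the time, and then compare the masses of two intervals. Our proof of Thm. 2 follows that plan. Tracking $F_{i,t}(X^*)$ as a Markov chain is familiar from posterior matching [6].

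### B. Non-Bayesian Social Learning

The averaging rule and the use of eigenvector-weighted logarithms come from Jadbabaie et al. [7]. The weighted average of distribution functions, and the combination of Jensen's inequality with the strong law, appear in [1, Lemmas 2 and 5]. We apply the latter device to the mass of an interval. In [1] it is applied to the density at $X^*$, whose growth does not by itself locate the mass.

Asynchronous and log-linear variants are studied in [8] and [9]. A published correction [2] reports a counterexample to a key lemma of [1] and a replacement proof. Only its abstract was available to us, so we cannot compare its hypotheses or argument with ours. Theorem 3 concerns the conclusion of [1, Thm. 2] itself.

## IV. Decentralized Collaborative 20 Questions

Because the query point is a median, the Bayes normalizer is $1/2$. The update of [1] is therefore
$$p_{i,t+1}(x)=\sum_j a_{i,j}p_{j,t}(x)\pm a_{i,i}\delta_i s_{i,t}\,p_{i,t}(x),$$
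with the plus sign when $x\le\hat X_{i,t}$. Integration over $[0,b]$ gives
$$F_{i,t+1}(b)=\sum_j a_{i,j}F_{j,t}(b)+a_{i,i}\delta_i s_{i,t}\,\mu(F_{i,t}(b)).\tag{1}$$

For $0<b<X^*$, put
$$u_i=F_{i,t}(b),\qquad w_i=F_{i,t}(X^*),\qquad z_i=w_i-\tfrac12 .$$
Both $u$ and $w$ obey (1). The correct answer for agent $i$ is $+1$ exactly when $w_i\le1/2$.

## V. Convergence of the Decentralized Algorithm

**Assumption 1** (Independent Binary Symmetric Channels). We have $0<\epsilon_i<1/2$. There are independent signs $\xi_{i,t}$ of mean $\delta_i$, independent of $X^*$, such that $s_{i,t}$ is $\xi_{i,t}$ times the correct answer.

**Assumption 2** (Strong Connectivity & Positive Self-reliances). The matrix $\mathbf A$ is irreducible and every $a_{i,i}$ is positive.

For a constant target these are Assumptions 1–3 of [1]. For a random target they are the same assumptions conditional on $X^*$. By the Perron–Frobenius theorem, $\mathbf A^k\to\mathbf 1\mathbf v^T$, where $\mathbf v^T=\mathbf v^T\mathbf A$ is a positive probability vector.

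**Theorem 1.** Let Assumptions 1 and 2 hold, and fix $b\in[0,1]$. Almost surely on the event that $m_t=\sum_i v_iF_{i,t}(b)$ converges, all $F_{i,t}(b)$ converge to a common limit. If $b\ne X^*$, this limit is $I(b>X^*)$.

*Proof.* See Appendix A. ∎

The posterior premise, used in the last display of [1, App. A], is
$$\mathbb P(X^*\le\hat X_{i,t}\mid\mathcal F_t)=\tfrac12\quad\text{for all }i,t.\tag{P}$$

**Corollary 1** (Theorems 1 and 2 of [1], almost surely). Let Assumptions 1, 2 and (P) hold, and fix $b$. Almost surely, the $F_{i,t}(b)$ have a common limit, equal to $I(b>X^*)$ when $b\neq X^*$, and $\check X_{i,t}\to X^*$ for every $i$.

*Proof.* By (P), $\mathbb E[s_{i,t}\mid\mathcal F_t]=0$. By (1), $m_t$ is a bounded martingale, so it converges and Theorem 1 applies. Taking all rational $b$ shows that each belief converges weakly to the point mass at $X^*$. Hence its mean converges to $X^*$. ∎

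Premise (P) holds for one agent whose prior is the law of $X^*$. For $M\ge2$ it is a severe restriction, since all query points must be medians of one conditional law. It then gives $\mathbb E[s_{i,t}s_{j,t}\mid\mathcal F_t]=\delta_i\delta_j$ for $i\ne j$. This conflicts with the factorization given $\mathcal F_t$ alone in [1, Eq. (6)], which our proof does not use. The next result needs no such premise.

**Theorem 2.** For every $\mathbf A$ satisfying Assumption 2 there is $\delta^*>0$ with the following property. If Assumption 1 holds and $\max_i\delta_i\le\delta^*$, then almost surely $F_{i,t}(b)\to I(b>X^*)$ for all $b\ne X^*$, and $\check X_{i,t}\to X^*$, for every $i$.

*Proof.* See Appendix B. ∎

## VI. A Network That Does Not Learn

Fix $0<b<X^*<1$. While all $u_i\le1/2$, the recursion for $u$ is linear with nonnegative coefficients:
$$u_i'=\sum_j a_{i,j}u_j+a_{i,i}\delta_i s_iu_i.\tag{2}$$
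We build a network in which (2) grows. Many noisy agents copy a central agent, the *hub*. A few acquire a large ratio $u/w$ through wrong answers. A circuit passes on these few beliefs and suppresses the contributions of the others to $w$. The result is returned to $w\approx1/2$, nearly preserving $u/w$, and fed back to the hub. The selection of rare copies resembles "go with the winners" [10].

We first describe a *design*, in which zero self-reliances and two idealized kinds of agent are allowed.

- A *mixer* has $\delta=0$. Mixers implement delays and convex combinations.
- A *gate of weight* $a$ has $\delta=1$, self-reliance $a$ and one input. Its answers are correct, except that either answer is allowed at $z=0$. With $\operatorname{sgn}z=-s$, it obeys
$$z'=a\Phi(z)+(1-a)z_{\rm in},\qquad \Phi(z)=2z-\tfrac12\operatorname{sgn}z\in[-\tfrac12,\tfrac12].$$

The *$\iota$-realization* of a design replaces $\mathbf A$ by $(1-\iota)\mathbf A+\iota\mathbf 1\mathbf 1^T/M$, and replaces the values $\delta=0,1$ by $\iota,1-\iota$. It satisfies Assumptions 1 and 2. For the same state and answers, (1) and (2) show that
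$$u_i',\ w_i',\ 1-w_i'\ \text{ are at least }(1-\iota)^2\text{ times their values in the design.}\tag{3}$$
In the lemmas, initial states are arbitrary and $u$ is any nonnegative solution of (2), so it may be rescaled.

A *regulator* consists of a mixer, which is its output, and a gate of weight $\eta$ that listens to the mixer. The mixer gives weight $\eta/10$ to an input and splits the rest equally between itself and the gate.

**Lemma 1.** Let $0<\omega<1/2$. For all small $\eta$ there is $T$ such that (a) holds in the design, and both statements hold in realizations with $\iota$ small in terms of $\omega,\eta$.

(a) Suppose that for $T$ steps the gate is correct and $\omega\le w_{\rm in}\le1-\omega$. At the end, $|z_{\rm out}|\le10\eta$. If also $u_{\rm in}\ge\rho w_{\rm in}$ during these steps, then $u_{\rm out}\ge\rho/5$.

(b) Whatever the input, the times with $|z_{\rm out}|>10\eta$ almost surely have upper density at most $C_\eta\iota$.

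An *explorer* has a small parameter $\delta$, has self-reliance $1-3\delta^2$, and listens to the hub. We generate its answers from independent uniform variables, so that $s_t\ge\underline s_t$ for independent signs $\underline s_t$ of mean $-\delta$.

**Lemma 2.** Suppose the hub has $w=1/2$ and $u\ge1$. For every $r>0$ there is $\pi>0$ such that, for all small $\delta$ and all $t\ge T(\delta)$, an explorer satisfies the following.

(a) Whatever its answers, $w(t)\ge1/2$ implies $u(t)\ge1/[16(1-w(t))]$.

(b) On an event of probability at least $\pi$ determined by $\underline s$, every answer sequence $s\ge\underline s$ gives $w(t)\ge1-r$.

From now on $a=10^{-5}$ and $G=(1-a)/(1-2a)$. A *$k$-cascade* is a chain of $k$ gates of weight $a$ with input $z_0$. After shifting the time index of gate $j$ by $j$,
$$z_j(t)=a\Phi(z_j(t-1))+(1-a)z_{j-1}(t).\tag{4}$$

**Lemma 3.** In the design, a $k$-cascade with $k\ge4$ has the following properties.

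(a) Let $|c|+8a\le\beta\le1/6$, and suppose $|z_0(t)-\beta(-1)^t-c2^t|\le4^{-k}$ on $[-2k,0]$. Let $o$ be the $\Phi$-orbit with $o(0)=1/6+c$. For $t\ge0$,
$$|z_k(t)-o(t)|\le2(1-a/2)^k\prod_{0\le l<t}\frac2{|o(l)|}.$$

(b) Let $\theta=G^{-k}/8$ and $t\ge0$. If $w_0\le2\theta$ and $u_0\ge\theta U$ on $[-3k,t]$, then $u_k(t)\ge U/16$.

These parts combine into an *amplifier*, whose only input is the hub.

**Lemma 4.** There is an absolute constant $p>0$ such that for every $R\geq1$ there are an amplifier, a time $H$ and a tolerance $\tau>0$ with the following property. In a realization with $\iota\le\tau$, suppose that at times $0,\dots,H-1$ the hub has $|z|\le\tau$ and $u\ge1$, and no gate errs. Then $u_{\rm out}(H)\ge R$ on a certain *lucky* event. Given the history up to time $2$, this event has probability at least $p$, and the lucky events of different copies are independent.

Lemmas 1–4 are proved in Appendices C–F.

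**Theorem 3.** There are a finite network satisfying Assumptions 1 and 2 and a constant $c_*>0$ such that, for all positive initial densities and all constants $0<b<X^*<1$,
$$\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb P\Big(\max_iF_{i,t}(b)>\tfrac12\Big)\ge c_*.$$

*Proof.* See Appendix G. ∎

In particular, some $F_{i,t}(b)$ does not tend to $0$ in probability. Since $F_{i,t}(b)>1/2$ forces $\check X_{i,t}\le(1+b)/2$, the estimates also fail to be consistent when $1/2<X^*<1$. For a random target, Fatou's lemma gives the lower bound $c_*\mathbb P(b<X^*<1)$. The failure therefore persists when $X^*$ is drawn from the agents' common prior.

## VII. Conclusion

The beliefs produced by this algorithm cannot converge to a wrong limit, but they can fail to converge. The posterior premise supplies convergence immediately, and sufficiently noisy agents converge without it. Our counterexample is very large and finely tuned, and does not conflict with the simulations in [1]. We leave open a characterization of the networks that learn.

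## Appendix A: Proof of Theorem 1

The cases $b=0,1$ are trivial. Let $0<b<1$, omit $b$ from the notation, and put $g_t=\sum_iv_ia_{i,i}\delta_i\mu(F_{i,t})$. Given $\mathcal F_t$, all answers are $+1$ with probability at least $\prod_i\epsilon_i$, and in that case $m_{t+1}-m_t=g_t$. By Lévy's Borel–Cantelli lemma [11], adapted events occur infinitely often almost surely where their conditional probabilities have infinite sum. So if $g_t>1/k$ infinitely often, then $m_{t+1}-m_t>1/k$ infinitely often. Convergence of $m_t$ thus forces $\mu(F_{i,t})\to0$ for all $i$.

By (1), the vector $\mathbf F_t=(F_{i,t})_i$ then satisfies $\mathbf F_{t+k}-\mathbf A^k\mathbf F_t\to0$ for each $k$. Since $\mathbf A^k\to\mathbf 1\mathbf v^T$, every $F_{i,t}$ tends to $m_\infty=\lim m_t$. Also $\mu(m_\infty)=0$, so $m_\infty\in\{0,1\}$.

Suppose $b>X^*$ and $m_\infty=0$. Eventually all medians exceed $b$, so $s_{i,t}=\xi_{i,t}$ and $\mu(F_{i,t})=F_{i,t}$. Concavity of the logarithm in (1) gives
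$$\sum_iv_i\log F_{i,t+1}\ge\sum_iv_i\log F_{i,t}+\sum_iv_ia_{i,i}\log(1+\delta_i\xi_{i,t}).$$
The last sums are i.i.d. with positive mean, because $\mathbb E\log(1+\delta_i\xi_{i,t})$ is the capacity of channel $i$. By the strong law the left side tends to $+\infty$, although it is nonpositive. The case $b<X^*$, $m_\infty=1$ is the same with $1-F$ in place of $F$. ∎

## Appendix B: Proof of Theorem 2

Condition on $X^*$. By reflection it suffices to show $u\to0$ for $0<b<X^*$; the convention at ties plays no role. Put $\delta=\max_i\delta_i$ and $\kappa_i=v_ia_{i,i}\delta_i\le\delta_i$. Bars denote $\mathbf v$-averages, *drift* means conditional expected increment, and constants depend only on $\mathbf A$. Note that $\sum_i\kappa_i^2\ge c\delta^2$.

Let $q$ be the vector of masses of a nondegenerate interval. By (1),
$$q_i'=(\mathbf Aq)_i+a_{i,i}\delta_is_i\phi_iq_i,$$
where $\phi_i\in[-1,1]$ is the slope of the corresponding chord of $\mu$. Choose $k$ so that $\mathbf A^k$ contracts $\operatorname{osc}q=\max q-\min q$ by a factor $1/4$. For small $\delta$,
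$$\operatorname{osc}q_{t+k}\le\tfrac14\operatorname{osc}q_t+O(\delta)\bar q_t,\qquad \bar q_{t+k}\ge\bar q_t/2.$$
Hence eventually $q_i=\bar q(1+O(\delta))$. By Taylor expansion, $\log\bar q$ then has drift
$$\sum_i\big(\pm\kappa_i\delta_i\phi_i-\tfrac12\kappa_i^2\phi_i^2\big)+O(\delta^3),\tag{5}$$
with the plus sign when $w_i\le1/2$.

First consider $f=\log\bar w+e^{K\bar w}$. If $\bar w\le1/4$, the first term has drift at least $c\delta^2$ by (5), and the second has nonnegative drift by convexity. If $1/4<\bar w\le3/4$, the increment of $\bar w$ has mean $O(\delta^2)$ and second moment at least $c\delta^2$. Taking $K$ large and then $\delta$ small, Taylor expansion again gives $f$ drift at least $c\delta^2$. In all cases, therefore, the drift is at least $c\delta^2-C\delta^2I(\bar w>3/4)$. Now $f$ is bounded above, and a martingale with bounded increments is almost surely $o(t)$. So the times with $\bar w>3/4$ have lower density at least $c/C$.

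Next apply (5) to $u$ and $w-u$, with slopes $\phi_i$ and $\psi_i$. If $w_i\le1/2$, both slopes equal $1$. Otherwise $\phi_i\ge\psi_i$ by concavity of $\mu$, and $\phi_i+\psi_i\ge-1$. The difference of the $i$th terms is then
$$-(\phi_i-\psi_i)\big(\kappa_i\delta_i+\tfrac12\kappa_i^2(\phi_i+\psi_i)\big)\le-\tfrac12(\phi_i-\psi_i)\kappa_i^2 .$$
Moreover $\phi_i-\psi_i\ge1/2$ when $w_i\ge2/3$. Thus $\log[\bar u/(\bar w-\bar u)]$ has bounded increments and drift at most $-c\delta^2I(\bar w>3/4)+O(\delta^3)$. For small $\delta$ it tends to $-\infty$, so $u\to0$. Taking all rational $b$ finishes the proof as in Corollary 1. ∎

## Appendix C: Proof of Lemma 1

Let $g,y$ be the $w$-values of the gate and mixer, and put $\theta=\eta/10$. In the design,
$$g'=\eta(g+s\mu(g))+(1-\eta)y,\qquad y'=(1-\theta)\tfrac{g+y}2+\theta w_{\rm in}.$$
For either answer, $|g'-y'|\le|g-y|/2+1.1\eta$. After a bounded time, therefore, $|g-y|\le3\eta$ forever.

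Put $q=2-3\eta$ and $x=(g+qy)/(1+q)$. Then $|x'-x|\le4\eta$. If $x<1/2-3\eta$, then $g<1/2$, and a correct answer gives
$$g'+qy'\ge(1+0.4\eta)g+(q+0.4\eta)y\ge(1+\eta/5)(g+qy).$$
By symmetry, a correct answer always gives
$$\mu(x')\ge\min\{(1+\eta/5)\mu(x),\ \tfrac12-7\eta\},\tag{6}$$
while any answer gives $\mu(x')\ge\mu(x)/2$. In case (a), $\mu(x)\ge\theta\omega/2$ after one step. So after a bounded time $g$ and $y$ stay within $10\eta$ of $1/2$.

From then on, $g'=\eta(1+s)g+(1-\eta)y+e$ with $0\le e\le20\eta^2$. Let $\ell=\min\{u_g/g,\ u_y/y,\ \rho/2\}$, and hold $\ell$ fixed for two steps. After one step, the excess $u-\ell w$ is at least $-20\eta^2\ell$ at the gate and at least $\theta\omega\rho/2$ at the mixer. Both agents give the mixer weight at least $1/3$. After two steps, both excesses are thus at least
$$\theta\omega\rho/6-40\eta^2\ell\ge\rho(\eta\omega/60-20\eta^2).$$
For small $\eta$, $\ell$ therefore rises by a fixed multiple of $\rho$ every two steps until it reaches $\rho/2$. Then $u_y\ge y\rho/2\ge\rho/5$.

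By (3), these estimates survive in a realization with small $\iota$, with $\eta/6$ in place of $\eta/5$ and an error $O(\iota\rho)$ in the excesses. This proves (a).

For (b), let $\Lambda=\log^+[(1/2-7\eta)/\mu(x)]$, which is finite because $0<X^*<1$. A correct answer makes $\Lambda$ zero or lowers it by at least $\log(1+\eta/6)$. An error raises it by at most $\log2$. Errors have frequency $\iota/2$, so the times with $\Lambda>0$ have upper density at most $C_\eta\iota$. ∎

## Appendix D: Proof of Lemma 2

Put $\gamma=3\delta^2$ and $w^+=w+\delta s\mu(w)$. Then
$$w'=(1-\gamma)w^++\gamma/2,\qquad u'\ge(1-\gamma)(1+\delta s)u+\gamma.$$
Let $B(w)=w$ for $w\le1/2$ and $B(w)=1/[4(1-w)]$ otherwise. This function is convex, and $w\le B(w)\le1/[4(1-w)]$. We have
$$B(w^+)\le B(w)/(1-\delta s).\tag{7}$$
For $w\ge1/2$ this follows from $1-w^+=(1-\delta s)(1-w)$. For $w<1/2$, use $w^+=(1+\delta s)w$ and the bound $B(y)\le y/(1-\delta^2)$ for $y\le(1+\delta)/2$.

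(a) Suppose $u\ge\kappa B(w)$ with $\kappa\le1/4$. By (7),
$$u'\ge(1-4\delta^2)\kappa B(w^+)+3\delta^2.$$
If $B(w^+)\le2$, use convexity: $B(w')\le(1-\gamma)B(w^+)+\gamma/2$. If $B(w^+)>2$, then $1-w^+<1/8$, so $B(w')\le B(w^+)/(1+9\delta^2)$. In both cases $u'\ge(1+\delta^2)\kappa B(w')$ for $\delta\le1/3$. After the first step $u/B(w)\ge2\gamma^2$. So after a bounded time $u\ge B(w)/4$ forever.

(b) Let $V=B(1-w)\ge1-w$. The reflection of (7) and convexity give $V_t\le\bar V_t$, where
$$\bar V_1=\frac1{2\gamma},\qquad \bar V_{t+1}=\frac{(1-\gamma)\bar V_t}{1+\delta\underline s_t}+\frac\gamma2.$$
A sign of mean $K\delta$ has $\mathbb E(1+\delta s)^{-1}=(1-K\delta^2)/(1-\delta^2)$. With $K=-1$, the mean multiplier of $\bar V_t$ is at most $1-\delta^2$, so eventually $\mathbb E\bar V_t\le2$.

Now change the mean of the last $\lceil\delta^{-2}\rceil$ signs to $K\delta$. Under the new law,
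$$\mathbb E\bar V_t\le2e^{-K}+3/(2K)\le r/2$$
for a large $K=K(r)$. So $\{\bar V_t\le r\}$ has new probability at least $1/2$. For small $\delta$, the likelihood ratio has second moment
$$\Big(1+\frac{(K+1)^2\delta^2}{1-\delta^2}\Big)^{\lceil\delta^{-2}\rceil}\le e^{2(K+1)^2}$$
under the original law. By Cauchy–Schwarz, the original probability is at least $\pi=\frac14e^{-2(K+1)^2}$. ∎

## Appendix E: Proof of Lemma 3

(a) For $x,y\in[-1/2,1/2]$ with $x\ne0$,
$$|\Phi(y)-\Phi(x)|\le|y-x|/|x|.\tag{8}$$
Indeed, the left side is $2|y-x|$ if the signs agree. Otherwise it is at most $1$, and $|y-x|\ge|x|$.

For $t\le0$, an exact solution of (4) is
$$\tilde z_j(t)=\beta_j(-1)^t+c2^t,\qquad \beta_j=\tfrac16+\Big(\frac{1-a}{1+2a}\Big)^j\big(\beta-\tfrac16\big),$$
and $|\tilde z_j(t)|\ge8a$. By (8), $d_j=|z_j-\tilde z_j|$ satisfies $d_j(t)\le d_j(t-1)/8+d_{j-1}(t)$. Induction gives $d_j(t)\le2^{j-t-2k}$ on $[-2k,0]$.

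Hence $e_j=|z_j-o|$ has $e_j(0)\le2(1-a/2)^j$ for $j\le k$. For $t>0$ we have $e_0(t)\le1$ and
$$e_j(t)\le\frac{a\,e_j(t-1)}{|o(t-1)|}+(1-a)e_{j-1}(t).$$
The claimed bound follows by induction, because $a/2+(1-a)/(1-a/2)\le1$.

(b) Always $w_j(l)\le2aw_j(l-1)+(1-a)w_{j-1}(l)$. So $w_j(l)\le2\theta G^j+2^{j-l-3k}$ on $[-3k,t]$. This is below $1/2$ for $l\ge l_0=3-2k$. From then on all answers are $+1$, and $u_j(l)=2au_j(l-1)+(1-a)u_{j-1}(l)$ for $l>l_0$. Induction gives
$$u_j(l)\ge\theta UG^j-(U/8)2^{j-l+l_0}.$$
Take $j=k$ and $l=t$. ∎

## Appendix F: Proof of Lemma 4

Until Step 6 we work in the design, with the hub at $z=0$ and $u=1$. Mixers can then form any nonnegative combination of $z$-signals with total weight at most $1$; the remaining weight goes to the hub. The components are connected acyclically. We may therefore shift signals in either time direction, implementing an advance by delaying the other paths.

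Let $W$ be a large multiple of $4$. Constants in $O(\cdot)$ are absolute, and $o(\cdot)$ refers to $W\to\infty$. Put $r=1/(10^6R)$.

**Step 1: a selector.** Set
$$n=2\cdot10^6W,\qquad\theta=G^{-n}/8,\qquad c=-2^{-20}(\tfrac16-4^{-W}).$$
A *selector* is an $n$-cascade whose input gives weight $1-\theta$ to a *control* and weight $\theta$ to a *line*. The line will have $|z|\le4^{-n}/2$.

Call the control *open* if it has $w\le\theta$ on $[-3n,20+W]$. If the line has $u\ge U$ there, Lemma 3(b) gives output $u\ge U/16$ on the window $J=(20,20+W]$.

Call the control *shut* if its $z$-value is within $4^{-n}/2$ of $\frac16(-1)^t+\frac c{1-\theta}2^t$ on $[-2n,0]$. Then Lemma 3(a) applies with $\beta=(1-\theta)/6$. The orbit equals $\frac16(-1)^t+c2^t$ up to time $20$, when it is $4^{-W}$. At time $20+l$, for $1\le l\le W$, it equals $-\frac12+2^l4^{-W}$. Except at time $20$, its modulus is at least $1/8$. Since $(1-a/2)^n\le256^{-W}$, the output on $J$ has
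$$w\le2^{-W}+2\cdot256^{-W}16^{20+W}4^W\le2^{1-W}.$$

**Step 2: two controls.** Let $t_0=3n+41$, which is odd. For $\chi\in\{0,1\}$ put $c_\chi=-2^{-20}(\frac16-x_\chi)$, where
$$x_1=\theta2^{-t_0-W-1},\qquad x_0=2^{-20}\Big(\frac13+\frac c{1-\theta}2^{40-t_0}\Big).$$
Then $|c_\chi|<2^{-20}$ and $1-a<c_0/c_1<1$.

The orbit from $\frac16+c_\chi$ equals $x_\chi$ at time $20$. It continues as $-\frac12+2^lx_\chi$ while this is negative.

- For $\chi=1$, it has $w\le\theta/2$ on $(20,t_0+20+W]$.
- For $\chi=0$, it equals $\frac16(-1)^{t-t_0}+\frac c{1-\theta}2^{t-t_0}$ on $[40,t_0]$.

Up to the ends of these intervals, the products in Lemma 3(a) are $2^{O(W)}$. Choose $k$ with $W\le k=O(W)$ so that the error in that lemma is at most $4^{-n}/16\le\theta/2$.

Take as control the output of a $k$-cascade, with its time origin moved to $t_0$. It is open for $\chi=1$ and shut for $\chi=0$, provided its input is
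$$\beta(-1)^t+c_\chi2^t+O(8^{-k})\quad\text{on }[-2k,0],\qquad 9a\le\beta\le\tfrac16.\tag{9}$$
The next two steps produce this input, with $\chi$ decided by an explorer.

**Step 3: a clock.** Let $L=10k$. The *clock* listens to the hub and has self-reliance $1/100$ and error probability $1/L$. It obeys
$$z'=\tfrac1{100}\big(z+(1-2/L)s(\tfrac12-|z|)\big).$$
From time $2$ on, $0.0048\le|z|\le0.005$, and $z$ has the sign of the previous answer. So its signs alternate except after an error. For fixed answers the recursion contracts by a factor $1/50$.

Let $S$ be the trajectory on $\mathbb Z$ with signs $(-1)^t$ for $t<0$ and $-(-1)^t$ for $t\ge0$. For $t<0$ it equals $\alpha(-1)^t$, with $\alpha\in[0.0048,0.005]$. Say the clock *ticks* at a time, relabeled $0$, if its signs agree with those of $S$ on $[-L,L]$. It is then within $50^{-2k}$ of $S$ on $[-8k,3k]$. Below we write $S$ for the clock signal and absorb this difference in the error terms.

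The pulse $\Pi(t)=(S(t)+S(t-1))/2$ vanishes for $t<0$. Also $\Pi(0)\in[-0.005,-0.0048]$, and $|\Pi(t)|\le10^{-4}$ for $t>0$. With the notation $\hat g=\sum_{t\ge0}2^{-t}g(t)$, we get $\hat\Pi\in[-0.0051,-0.0047]$.

**Step 4: a comparator.** Let $\nu=8^{-k}$. Let $z_e=w_e-1/2$ be the signal of an explorer that moves by at most $\nu$ over all times involved. The *comparator* is a gate of weight $a$, indexed as in (4), with $z$-value $C(t)$ and input
$$\tfrac14S(t-4k)+\lambda\Pi(t)+\nu z_e.$$
Define $\alpha_1$ and $\lambda$ by
$$(1+2a)\alpha_1=\tfrac a2+(1-a)\tfrac\alpha4,\qquad \alpha_1+(1-a)\lambda\Pi(0)=-\nu G(\tfrac12-2r).$$
Then $0.2<\lambda<0.3$.

For $t\in[-4k,3k]\setminus\{0\}$, the input has sign $(-1)^t$ and modulus above $10^{-3}$. This forces $C(t)$ to have the same sign. Solving the resulting linear recursion gives
$$C(0)=\nu G(w_e-1+2r)+o(\nu).$$
Put $\chi=1$ if $\operatorname{sgn}C(0)=+1$, and $\chi=0$ otherwise. For large $W$,
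$$w_e\ge1-r\ \Longrightarrow\ \chi=1\ \Longrightarrow\ w_e\ge1-4r\text{ at all times involved}.\tag{10}$$

The same recursion gives $C(t)=\alpha_1(-1)^t+g_\chi(t)+O(\nu)$ on $[-2k,3k]$. Here $g_\chi$ vanishes for $t<0$ and
$$g_\chi(t)=2ag_\chi(t-1)+(1-a)\lambda\Pi(t)+a(1-\chi)I(t=1).$$
Hence
$$\hat g_\chi=\lambda\hat\Pi+\frac{a(1-\chi)}{2(1-a)},\qquad \frac{\hat g_0}{\hat g_1}<1-a.$$
By continuity there is $\zeta\in(0,1)$ such that the numbers $h_\chi=\zeta\hat g_\chi+(1-\zeta)\hat\Pi$ satisfy $h_0/h_1=c_0/c_1$. Put $\kappa=c_1/h_1\in(0,10^{-3})$ and feed the control cascade with
$$\tfrac12S(t-4k)+\kappa\sum_{j=0}^{3k}2^{-j}\big[\zeta C(t+j)+(1-\zeta)\Pi(t+j)\big].$$
If $|g|\le1$ and $g$ vanishes at negative times, then $\sum_{j=0}^{3k}2^{-j}g(t+j)=2^t\hat g+O(8^{-k})$ for $t\le0$. So this input has the form (9), with $0.002<\beta<0.003$.

**Step 5: assembly.** Use one clock and $N=\lceil1/\pi\rceil$ branches, with $\pi$ from Lemma 2. Each branch has its own explorer, comparator, control cascade and selector. Its line is the output of a regulator fed equally by the explorer and the hub. The amplifier's output is a final regulator, fed equally by the $N$ selectors and the hub.

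Choose the remaining parameters in this order.

1. Choose the final regulator with $\omega=1/(2N+2)$, and let $T$ be its time from Lemma 1.
2. Choose $W>2T+2$ large enough for Steps 1–4 and for $N2^{1-W}\le1/2$.
3. Choose the line regulators with $\omega=1/4$ and $10\eta\le4^{-n}/2$.
4. Choose the explorers' $\delta$ so small that they move by at most $\nu$ over all times involved, including the line regulators' settling time and shifts by up to $W$. This is possible because they move by at most $2\delta$ per step and $\pi$ does not depend on $\delta$.
5. Choose $H$ large enough to accommodate all delays, windows and settling times.

Suppose the clock ticks and some explorer has $w_e\ge1-r$. By (10), the number $l$ of branches with $\chi=1$ is positive. In each of them the explorer has $u\ge1/(64r)$ by Lemma 2, so the line has $u\ge U:=1/(640r)$ by Lemma 1. These branches are open and the others are shut. On $J$, the final regulator therefore has
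$$\frac{u_{\rm in}}{w_{\rm in}}\ge\frac{lU/16}{l+N2^{1-W}+1/2}\ge\frac U{32}.$$
Its output is at least $U/160\ge2R$ during the last $W/2$ times of $J$.

Thus a tick at any of $W/2$ consecutive times is suitable for output time $H$. Their windows lie in an interval of length at most $3L$. Given the clock's sign at the start of this interval, $W/4$ positions of a single error produce a suitable tick. A suitable tick thus has probability at least
$$\frac W{4L}(1-1/L)^{3L},$$
which is bounded below absolutely because $L=O(W)$. Independently, with probability at least $1/2$, the event of Lemma 2(b) occurs for some explorer at one fixed time among those involved.

The intersection is the lucky event. We define it through the clock's sign at time $2$, the clock's later errors, and the signs $\underline s$ from time $2$ on. It has the stated probability and independence properties.

**Step 6: tolerance.** If no $\tau$ works, there are lucky runs with $\tau\to0$ that satisfy the hypotheses but have $u_{\rm out}(H)<R$. Pass to a subsequence on which all answers, errors and signs in the amplifier are fixed and its initial $w$-values converge. By (3), its $w$-trajectories converge to a lucky trajectory of the design. This uses the convention that a gate may give either answer at a tie.

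With these answers, zero initial $u$ and hub value $1$, the design has $u_{\rm out}(H)\ge2R$ by Step 5. By (3) and monotonicity of (2), the runs have $u_{\rm out}(H)\ge2R(1-\iota)^{2H}$, a contradiction. The bounds in (3) do not depend on the rest of the network, so neither does $\tau$. ∎

## Appendix G: Proof of Theorem 3

Take the amplifier of Lemma 4 with $R=40/p$. Let the hub be the output of a regulator with $\omega=1/5$ and $10\eta\le\min\{\tau,1/10\}$, and let $T$ be its time from Lemma 1. Its input gives weight $1/2$ to the hub itself and weight $1/2$ to the average output of $Q$ amplifiers. We use the $\iota$-realization of this design.

Divide time into blocks of length $D=H+T$, which depends on neither $Q$ nor $\iota$. Call block $j\ge2$ *normal* if, at every time in blocks $j-1$ and $j$:

- the hub has $|z|\le10\eta$;
- no gate errs;
- at least $pQ/2$ amplifiers are lucky for that output time.

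At a given time, the third condition fails with probability at most $4/(p^2Q)$ by Chebyshev's inequality. The second fails with probability at most $M\iota$, and Lemma 1(b) controls the first. Choose $Q$ large and then $\iota$ small. The expected fraction of blocks that are not normal then has limit superior at most $1/(6D)$. These choices do not depend on $b$, $X^*$ or the initial densities.

Call block $j$ *good* if it is normal and all $u_i\le1/2$ throughout blocks $j-1$ and $j$. Let $U_j\in(0,1]$ be the minimum of the hub's $u$ over block $j$.

We claim that $U_j\ge2U_{j-1}$ for a good block. Recursion (2) applies, and we argue by induction on the time $t$ in block $j$. The hub has $u\ge U_{j-1}$ during the preceding $D$ steps. By Lemma 4, its regulator has
$$u_{\rm in}\ge pRU_{j-1}/4=10U_{j-1}$$
during the preceding $T$ steps. Also $1/5\le w_{\rm in}\le4/5$ during those steps. Lemma 1(a) gives $u\ge2U_{j-1}$ at time $t$, as claimed.

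In every step the hub retains at least a third of its $u$. So every block satisfies $U_j\ge3^{-D}U_{j-1}$. Since $U_j\le1$, on every sample path the blocks that are not good have lower density at least
$$\frac{\log2}{\log2+D\log3}\ge\frac1{3D}.$$
By Fatou's lemma, the expected fraction of blocks that are normal but not good has limit inferior at least $1/(6D)$. For each such block, $\max_iu_i>1/2$ at some time in it or its predecessor. Each time is counted for at most two blocks. The theorem follows with $c_*=1/(12D^2)$. ∎
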